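\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\MISE}{\mathrm{MISE}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1:}}
\newcommand{\fin}{\hfill$\blacksquare$\medskip}

\title{On the inadmissibility of kernel estimators and of smooth location--scale equivariant estimators of a distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We show that smoothing is subject to a Stein phenomenon on the real line, at every sample size $n\geq2$. If an estimator of a distribution function is equivariant under changes of location and scale, and has a density that is jointly continuous in the data and the argument, then another estimator has strictly smaller mean integrated squared error at every absolutely continuous distribution with finite mean at which the risk is finite. The same holds under a local condition that covers kernel estimators with equivariant, locally continuous bandwidth selectors. For equivariant density estimators no continuity is needed. All those with finite risk are inadmissible under Kullback--Leibler loss, and under integrated squared error it suffices that the estimate be positive near the observations. Under mild conditions on the kernel and the bandwidth, we also prove that boundary kernel distribution function estimators are inadmissible whatever the boundary kernel.

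\bigskip
\noindent{\sc Keywords:} Distribution function estimation; kernel estimator; boundary kernels; admissibility; equivariance.

\bigskip
\noindent AMS 2020 {\sc subject classifications:} 62G05, 62G07, 62C15
\end{abstract}

\section{Introduction}

Let $\X=(X_1,\dots,X_n)$, with $n\geq2$, be a sample from an unknown distribution function $F$. The kernel estimator of $F$ (Nadaraya, 1964) is
\begin{equation}\label{classical}
\bar F_{nh}(z)=\frac1n\sum_{i=1}^n\bar K\Big(\frac{z-X_i}{h}\Big),
\end{equation}
where $\bar K$ is the distribution function of a symmetric density $K$, and the bandwidth $h>0$ may depend on the data. When $F$ is known to be carried by $[a,b]$, Tenreiro (2013, 2015) takes $K$ supported in $[-1,1]$ and $h\leq(b-a)/2$, and replaces $\bar K$ by integrated boundary kernels within distance $h$ of the endpoints. The resulting estimator $\tilde F_{nh}$ equals $0$ to the left of $a$ and $1$ to the right of $b$, and
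\begin{equation}\label{boundary}
\tilde F_{nh}(z)=\bar F_{nh}(z)\quad\text{for } a+h\leq z\leq b-h.
\end{equation}
Tenreiro (2015) computes exact finite sample errors for three boundary kernels and finds that their ranking changes with $F$.

This raises a basic question. Is there a choice of kernel, boundary kernel and bandwidth for which any gain at one distribution must be paid for at another? In other words, can such an estimator be admissible? The criterion is the mean integrated squared error
$$\MISE(T;F)=\E\int\{T_\X(z)-F(z)\}^2dz.$$
Here an estimator is a measurable function $T_\x(z)$ such that $T_\x-I_{[0,\infty[}$ is square integrable for each sample $\x$. It is \emph{proper} if each $T_\x$ is a distribution function. It is \emph{inadmissible} in a model if some other estimator has a risk that is nowhere larger, and somewhere smaller, in that model.

The corresponding question for the empirical distribution function has been much studied. Read (1972) showed that it can be improved asymptotically by interpolation. Cohen and Kuo (1985) proved that it is nevertheless admissible among all distributions when the squared error is integrated against a fixed finite measure. Brown (1988) and Yu (1989) treat losses integrated against $dF$. For kernel estimators, Cline (1988) characterised the kernels that cannot be improved by another kernel in density estimation, and exact MISE comparisons for (\ref{classical}) are given by Oryshchenko (2016). West (1991) examined the conflict between kernel density estimates and the consistency required of Bayesian predictive densities. We know of no earlier result showing that these estimators, with data-driven bandwidths, can be improved at all distributions at once.

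We prove that they can, and that the reason has little to do with kernels. On the real line, the usual automatic smoothers are equivariant under changes of location and scale. Our main result, Theorem \ref{main}, says that an equivariant estimator whose density satisfies a weak continuity condition is strictly improved, by one and the same competitor, at every absolutely continuous $F$ with finite mean and finite risk. Theorem \ref{density} gives the analogue for density estimators without any continuity, for Kullback--Leibler loss and, if the estimate is positive near the observations, for integrated squared error.

The closest results that we know are parametric. Stein (1964) and Brown (1968) proved that best equivariant estimators of scale are inadmissible when the location is unknown. Under Kullback--Leibler loss, Komaki (2007) improved asymptotically on the best equivariant predictive density in regular location--scale models, using superharmonic priors on the hyperbolic plane. Boisbunon and Maruyama (2014) obtained finite sample inadmissibility in the normal model. The improvements constructed here use no model.

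Our starting point is the following observation. If $\psi(\x,z)$ changes sign when $z$ is exchanged with one of the $x_i$, then $\E\int\psi(\X,z)\,dF(z)=0$ for every $F$. Perturbing an estimator by means of such a function changes its risk by the expectation of a \emph{known} function of the sample. We make that function nonpositive at every sample. Several ingredients are borrowed. The ratio attached to a closed path is the one in Kolmogorov's reversibility criterion (see Kelly, 1979). Passing a debt down a binary tree is the Ponzi scheme of amenability theory (see Block and Weinberger, 1992). Links between admissibility and recurrence go back to Brown (1971) and Eaton (1992), and sure losses for invariant predictions are studied by Eaton and Sudderth (1999).

Section \ref{seckernel} deals with boundary kernel and linear estimators, for which equivariance is not assumed. Sections \ref{secequi} and \ref{secdens} contain the results on equivariant estimators. The proofs are collected in Section \ref{proofs}.

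\section{Boundary kernel and linear estimators}\label{seckernel}

Our first result uses nothing about the boundary kernels beyond (\ref{boundary}) and the square integrability of the estimate over $[a,b]$. It therefore applies to the three boundary kernels compared by Tenreiro (2015).

\begin{theorem}\label{thboundary}
Let $K$ be a continuous symmetric density supported in $[-1,1]$, with $K(0)>0$. Assume one of the following:

\smallskip
a) on the samples of distinct points from the open middle third of $[a,b]$, the bandwidth $h=h(\x)>0$ is continuous and at most some constant $h^*<(b-a)/3$;

\smallskip
b) $h<(b-a)/2$ is non-random, and $K$ is not constant in any neighbourhood of $0$.

\smallskip\noindent
Then there is a proper estimator $T^*$ such that
$$\MISE(T^*;F)\leq\MISE(\tilde F_{nh};F)$$
for every distribution $F$ on $[a,b]$. The inequality is strict if the support of $F$ is $[a,b]$ and the right side is finite.
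\end{theorem}

Other ways of spreading the observations do no better. Let $\ell(x,\cdot)$ be a probability density for each $x$, and consider the linear estimator
\begin{equation}\label{linear}
T_\X(z)=\frac1n\sum_{i=1}^n\int_{-\infty}^z\ell(X_i,y)\,dy.
\end{equation}

\begin{theorem}\label{thlinear}
a) Let the densities $\ell(x,\cdot)$ be carried by $[a,b]$, with $\ell$ continuous on $[a,b]^2$ and $\ell(x,x)>0$ for all $x$. Then (\ref{linear}) is admissible among the absolutely continuous distributions on $[a,b]$ if and only if $\ell(x,\cdot)$ does not depend on $x$, that is, if and only if the estimator ignores the data.

\smallskip
b) Let $h$ be non-random, and let $K$ be a continuous symmetric density with finite mean and $K(0)>0$. Then some proper estimator has MISE no larger than that of (\ref{classical}) at every $F$ with finite mean, and strictly smaller if in addition $F$ has support $\R$.
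\end{theorem}

\section{Equivariant distribution function estimators}\label{secequi}

Let $G$ be the group of maps $g(z)=\sigma_gz+\mu_g$ with $\sigma_g>0$, acting on samples coordinatewise. Let $\Omega\subset\R^n$ be the set of samples with distinct coordinates. We call $T$ \emph{equivariant} if
$$T_{g\x}(gz)=T_\x(z),\qquad g\in G,\ \x\in\Omega,\ z\in\R.$$
Write $q(z|\x)$ for the derivative of $T_\x$ at $z$. We use either of two smoothness conditions.

\begin{itemize}
\item[(A)] For all $\x$ whose coordinates are not all equal, $T_\x$ is a distribution function with density $q(\cdot|\x)$, and $q$ is jointly continuous in such $\x$ and in $z$.
\item[(B)] For some non-empty open $U\subset\Omega$ and some $\delta>0$, the derivative $q$ exists, is nonnegative and is jointly continuous on
$$\{(\x,z):\ \x\in U,\ 0<\min_i|z-x_i|<\delta\},$$
and it is positive at the points of this set with $\min_ix_i<z<\max_ix_i$.
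\end{itemize}

\begin{theorem}\label{main}
Let $n\geq2$ and let $T$ be an equivariant estimator satisfying (A) or (B). Then there is a proper estimator $T^*$ such that
$$\MISE(T^*;F)\leq\MISE(T;F)$$
for every distribution $F$ with finite mean. The inequality is strict if, in addition, $F$ is absolutely continuous and the right side is finite.
\end{theorem}

Condition (B) holds for (\ref{classical}) if $K$ is continuous, $K(0)>0$, and the bandwidth is positive and continuous on some open set of samples, however small. Thus no equivariant selector with this property makes (\ref{classical}) admissible. The condition also holds for the polygon through the points $(X_{(i)},(i-1)/(n-1))$. Condition (A) holds, for example, for a normal or Student distribution fitted by the sample mean and standard deviation.

\begin{remark}
Since $T^*$ does not depend on a model, $T$ is inadmissible in every class of absolutely continuous distributions with finite mean, parametric or not, in which its risk is somewhere finite. The theorem is qualitative. We give no lower bound for the gain, which may be very small, and $T^*$ need not be equivariant.
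\end{remark}

\section{Equivariant density estimators}\label{secdens}

An equivariant density estimator is a measurable function $q(z|\x)$ that is a probability density in $z$ for each $\x\in\Omega$ and satisfies $\sigma_g\,q(gz|g\x)=q(z|\x)$. When the sample has density $f$, we consider the risks
$$\mathrm{KL}(q;f)=\E\int f(z)\log\frac{f(z)}{q(z|\X)}\,dz,\qquad
\mathrm{L}_2(q;f)=\E\int\{q(z|\X)-f(z)\}^2dz.$$

\begin{theorem}\label{density}
Let $n\geq2$ and let $q$ be any equivariant density estimator.

\smallskip
a) There is an estimator $q^*$, whose values are probability densities, such that $\mathrm{KL}(q^*;f)<\mathrm{KL}(q;f)$ for every density $f$ at which the right side is finite.

\smallskip
b) Suppose that each $q(\cdot|\x)$ is square integrable and that, for almost every $\x$, it is almost everywhere positive in a neighbourhood of each $x_i$. Then there is an estimator $q^*$, whose values are probability densities, such that $\mathrm{L}_2(q^*;f)<\mathrm{L}_2(q;f)$ for every square integrable density $f$ at which the right side is finite.
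\end{theorem}

Part b) covers every kernel density estimator whose kernel is a square integrable density, positive near $0$, with any measurable equivariant choice of positive bandwidths, common or one per observation. Part a) shows that in every location--scale family of densities, a best equivariant predictive density with finite risk is inadmissible for every $n\geq2$.

\begin{remark}
Translation equivariance alone is not enough for part a). The normal density with mean $\bar X$ and variance $1+1/n$ is admissible under Kullback--Leibler loss in the model $N(\mu,1)$ (Brown, George and Xu, 2008).
\end{remark}

\section{Proofs}\label{proofs}

We write $\x^{i,z}$ for the sample $\x$ with $x_i$ replaced by $z$, and $Z$ for a further independent observation. Primes, the norm $\|\cdot\|$ and the inner product of $L^2(\R)$ all refer to the variable $z$. For a smooth, compactly supported function $\psi(\x,z)$, put
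$$T\psi(\x)=-\int\psi'(\x,z)\,T_\x(z)\,dz.$$
This equals $\int\psi(\x,z)q(z|\x)\,dz$ if $T_\x$ is continuously differentiable near the support of $\psi(\x,\cdot)$. Integration by parts gives
\begin{equation}\label{parts}
\langle\psi'(\x,\cdot),T_\x-F\rangle=-T\psi(\x)+\int\psi(\x,z)\,dF(z).
\end{equation}
The distribution functions in $I_{[0,\infty[}+L^2(\R)$ form a closed convex set, which contains every $F$ with finite mean. Projection on this set never increases the loss. So we need not check that our competitors are proper.

Call $(\x,z)$ \emph{regular} if $q$ exists, is nonnegative and is jointly continuous in a neighbourhood of $(\x,z)$. A \emph{path} $\gamma$ is a sequence of samples $\x^0,\dots,\x^L$ with the following properties. The sample $\x^t$ arises from $\x^{t-1}$ by changing one coordinate $i_t$ from a value $y_t$ to a value $z_t$. The pairs $(\x^{t-1},z_t)$ and $(\x^t,y_t)$ are regular. Finally, $q_t^+>0$, where
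$$q_t^+=q(z_t|\x^{t-1}),\qquad q_t^-=q(y_t|\x^t).$$
The \emph{ratio} of the path is $R(\gamma)=\prod_{t=1}^Lq_t^-/q_t^+\geq0$.

A \emph{system of weights of radius $\eta$} for $\gamma$ consists of smooth probability densities $w_{t,i}$, supported within distance $\eta$ of $x_i^t$, with $w_{t,i}=w_{t-1,i}$ for $i\neq i_t$. We put $W_t(\x)=\prod_iw_{t,i}(x_i)$.

\begin{lemma}\label{path}
Let $\gamma$ be a path and $R_1>R(\gamma)$. There is $\eta>0$ with the following property. For every system of weights of radius $\eta$, there are a smooth compactly supported $\psi$, a linear combination $V$ of $W_0,\dots,W_L$ with positive coefficients, and a constant $C$, such that
\begin{gather}
\E\psi(\X,Z)=0\quad\text{for every }F,\label{null}\\
T\psi\geq W_0-R_1W_L+V,\label{drift}\\
W_0(\x)+\sup_z|\psi(\x,z)|+\|\psi'(\x,\cdot)\|^2\leq CV(\x).\label{cost}
\end{gather}
\end{lemma}

\pf{Lemma \ref{path}}
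Choose $0<\theta<\min_tq_t^+/2$ with $\prod_t(q_t^-+2\theta)/(q_t^+-2\theta)\leq R_1$. Define
$$\psi_t(\x,z)=W_{t-1}(\x)\,w_{t,i_t}(z)-W_t(\x)\,w_{t-1,i_t}(z).$$
This function changes sign when $x_{i_t}$ and $z$ are exchanged, so it satisfies (\ref{null}). If $\eta$ is small, $q$ is within $\theta$ of $q_t^+$ on the support of the first term, and within $\theta$ of $q_t^-$ on the support of the second. Hence
$$T\psi_t\geq(q_t^+-2\theta)W_{t-1}-(q_t^-+2\theta)W_t+\theta(W_{t-1}+W_t).$$
Define positive numbers $c_t$ by $c_1(q_1^+-2\theta)=1$ and $c_{t+1}(q_{t+1}^+-2\theta)=c_t(q_t^-+2\theta)$. Put
$$\psi=\sum_tc_t\psi_t,\qquad V=\theta\sum_tc_t(W_{t-1}+W_t).$$
The sum telescopes and gives (\ref{drift}). Each of $W_0$, $\sup_z|\psi|$ and $\|\psi'\|$ is at most a constant times $V$, and $V$ is bounded. This gives (\ref{cost}).
\fin

Suppose that $\gamma$ is closed, that is $\x^L=\x^0$, and that $R(\gamma)<1$. Take $R_1=1$ and use translates of a single density as weights, so that $W_L=W_0$. By (\ref{parts})--(\ref{cost}), with $\varepsilon=1/C$,
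\begin{equation}\label{closed}
\MISE(T+\varepsilon\psi';F)\leq\MISE(T;F)-\varepsilon\,\E V(\X).
\end{equation}
For small $\eta$ the last expectation is positive at every $F$ whose support contains a given open interval in which the path lies. If there is no closed path with ratio below $1$, then
\begin{equation}\label{kolmogorov}
\prod_tq_t^+=\prod_tq_t^-
\end{equation}
for every closed sequence of one-coordinate changes through regular pairs. Indeed, if the two products differ, the direction with the larger product is a path with ratio below $1$.

\begin{lemma}\label{triple}
Let $J$ be an interval. Suppose that $q(z|\x)=n^{-1}p(z)\sum_ik(x_i,z)$ on $J^n\times J$, where $p>0$ and $k$ is positive, continuous and symmetric. If (\ref{kolmogorov}) holds for all closed sequences in $J^n$, then $k(x,y)^2=k(x,x)k(y,y)$ on $J^2$.
\end{lemma}

\pf{Lemma \ref{triple}}
Write $k_{xy}=k(x,y)$ and $r=n-1$. Keep the last $r$ coordinates equal to $x$ and move the first along $x,y,z,x$. Then (\ref{kolmogorov}) reads
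$$k_{xy}(rk_{xz}+k_{yz})(rk_{xx}+k_{xz})=k_{xz}(rk_{xy}+k_{yz})(rk_{xx}+k_{xy}),$$
which simplifies to
\begin{equation}\label{identity}
(k_{xy}-k_{xz})(k_{xx}k_{yz}-k_{xy}k_{xz})=0.
\end{equation}
Fix $x$, and suppose that the relatively open set $\{y\in J:k_{xy}^2\neq k_{xx}k_{yy}\}$ has a component $J_0$. For $y\in J_0$ and $z$ near $y$, the second factor in (\ref{identity}) is not zero. So $k_{xy}$ equals a constant $c>0$ on $J_0$.

Exchanging the roles of $x$ and $y$ in (\ref{identity}) now gives $(c-k_{yz})(k_{yy}-k_{yz})=0$ for all $y,z\in J_0$. If $k_{yy}\neq c$, it follows that $k_{yy}=k_{yz}=k_{zz}$ for $z$ near $y$. The continuous function $y\mapsto k_{yy}$ is thus locally constant wherever it differs from $c$, and so it is constant on $J_0$. Therefore $k_{xy}^2-k_{xx}k_{yy}$ is a nonzero constant on $J_0$. This makes $J_0$ closed in $J$, so $J_0=J$. But $x\notin J_0$, a contradiction.
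\fin

\pf{Theorem \ref{thboundary}}
By (\ref{closed}), it suffices to find a closed path in $]a,b[^n$ with ratio below $1$.

a) Let $J$ be the open middle third of $[a,b]$. For $\x\in\Omega\cap J^n$ and $z\in J$, (\ref{boundary}) shows that $(\x,z)$ is regular, with
$$q(z|\x)=\frac{1}{nh(\x)}\sum_iK\Big(\frac{z-x_i}{h(\x)}\Big).$$
Fix distinct $x_2,\dots,x_n\in J$, with maximum $s$, and a point $v\in J$ with $v>s+h^*$. Abbreviate $q(z|x,x_2,\dots,x_n)$ to $q(z|x)$. Since $q(s|v)>0$, there is $u\in\,]s,v-h^*[$ with $q(u|v)>0$. On the other hand, $q(v|u)=0$.

The function $q(z|x)$ is continuous on $[u,v]^2$ and positive on the diagonal. We may therefore move the first coordinate from $u$ to $v$ in small steps, and then back to $u$ in one step. This closed path has ratio $0$.

b) Let $J\subset\,]a+h,b-h[$ be an open interval so short that $k(x,z)=K((z-x)/h)$ is positive on $J^2$. If no closed path in $J^n$ had ratio below $1$, Lemma \ref{triple} would make $K$ constant near $0$.
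\fin

\pf{Theorem \ref{thlinear}}
a) Suppose that the estimator is admissible. By (\ref{closed}), identity (\ref{kolmogorov}) holds in $]a,b[^n$, and by continuity in $[a,b]^n$. Start at $(x,\dots,x)$, move the first coordinate to $y$ in small steps, and return it to $x$ in one step. All the $q_t^+$ are positive. Hence so is the last $q_t^-$, which equals $\ell(x,y)$. Thus $\ell>0$ everywhere.

Let $m(\x)$ be the product of the $q_t^+/q_t^-$ along a sequence from a fixed sample to $\x$. By (\ref{kolmogorov}) it does not depend on the sequence, and it is positive and continuous. The function $m(\x)q(z|\x)$ is unchanged when $z$ is exchanged with any $x_i$, so it is symmetric in its $n+1$ arguments. Normalise it to be a probability density, with one- and two-dimensional marginals $m_1$ and $m_2$. Integrating out $x_2,\dots,x_n$ gives, with $r=n-1$,
$$n\,m_2(x,z)=m_1(x)\ell(x,z)+r\int m_2(x,y)\ell(y,z)\,dy.$$
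Let $H$ and $N$ be the integral operators with kernels $\ell(x,z)$ and $m_2(x,z)/m_1(x)$. Then $nN=H+rNH$, so $A=I+rN$ and $B=nI-rH$ satisfy $AB=nI$. The operator $A$ is self-adjoint in $L^2(m_1)$. Hence so is $nB^*=B^*AB$, and therefore so is $H$. This means that $k(x,z)=\ell(x,z)/m_1(z)$ is symmetric. By Lemma \ref{triple}, the densities $\ell(x,\cdot)$ are proportional to one another, and so they are equal.

Conversely, an estimator that ignores the data has risk zero at the distribution it returns, and this distribution has a positive density. Any estimator that is at least as good agrees with it at almost every sample.

b) Suppose that no closed path has ratio below $1$. As in a), $K$ is positive everywhere. Lemma \ref{triple} with $J=\R$ then shows that $K$ is constant, which is impossible. The risk is finite when $F$ has finite mean, so (\ref{closed}) gives the claim.
\fin

\pf{Theorem \ref{main}}
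A \emph{return path} is a path in $\Omega$ from a sample $\x^0$ to $g\x^0$, for some $g\in G$, in which every coordinate is changed at least once. By equivariance, the image of a path in $\Omega$ under an element of $G$ is a path with the same ratio.

\medskip\noindent\emph{Step 1: a return path exists.}
Under (B), take $\x^0\in U$ and a point $c$ inside its range that is not one of its coordinates. Let $g(z)=c+\sigma(z-c)$ with $\sigma<1$ close to $1$. Replacing $x_i^0$ by $gx_i^0$ for $i=1,\dots,n$ gives a return path.

Under (A), consider the compact set of samples $\s$ with minimum $0$ and maximum $1$. For each such $\s$, choose successively $z_1,\dots,z_n$, distinct from one another and from the $s_i$, such that
$$q(z_i|z_1,\dots,z_{i-1},s_i,\dots,s_n)>0,\qquad i=1,\dots,n.$$
The same choice works in a neighbourhood of $\s$. By compactness and equivariance, there is a finite set $\mathcal Z\subset\Omega$ such that from every sample in $\Omega$ some path in $\Omega$, changing every coordinate, leads to $G\mathcal Z$. Iterating, we meet some orbit twice. This yields a return path.

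Fix its starting point $\x^0$. For a return path $\gamma$ from $\x^0$ to $g\x^0$, put
$$\rho(\gamma)=R(\gamma)\,\sigma_g^{-n-1}.$$

\medskip\noindent\emph{Step 2: either some return path from $\x^0$ has $\rho<1$, or for every $g\in G$ there is one ending at $g\x^0$ with $\rho=1$.}
Suppose that all have $\rho\geq1$, and let $\Gamma$ be the set of elements $g$ that occur. All ratios are positive, so every return path can be reversed. Applying $g^{-1}$ to the reversed path gives a return path from $\x^0$ to $g^{-1}\x^0$ with value $1/\rho$. Hence $\rho=1$ always, and $\Gamma$ is closed under inversion.

A path to $g\x^0$, followed by the image under $g$ of a path to $\tilde g\x^0$, ends at $g\tilde g\x^0$. So $\Gamma$ is a subgroup. It is open, because the final values of the coordinates can be perturbed and the conditions defining a path are open. Since $G$ is connected, $\Gamma=G$.

\medskip\noindent\emph{Step 3: the basic inequality.}
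For $g\in G$ define
$$W^g(\x)=\sigma_gW(g^{-1}\x),\qquad\psi^g(\x,z)=\sigma_g\psi(g^{-1}\x,g^{-1}z).$$
Then $(W^g)^u=W^{ug}$. If $\psi$ vanishes for $\x\notin\Omega$, equivariance gives $T\psi^g=(T\psi)^g$. Properties (\ref{null}) and (\ref{cost}) pass from $(\psi,W_0,V)$ to $(\psi^g,W_0^g,V^g)$ with the same $C$.

Along a return path every coordinate is changed. In Lemma \ref{path} we may therefore take the final weights to be the images under $g$ of the initial ones, provided that these are narrow enough. Writing $W=W_0$, we then have $W_L=\sigma_g^{-n-1}W^g$. So, for any $\rho_1>\rho(\gamma)$, we can achieve
$$T\psi\geq W-\rho_1W^g+V.$$

In the first case of Step 2, take $k=1$, $g_1=g$ and $\tau=\rho_1<1$. In the second case, take $k=2$ and
$$g_1(z)=z/2,\qquad g_2(z)=(z+1)/2.$$
Apply the construction to paths ending at $g_1\x^0$ and $g_2\x^0$, with $\rho_1=3/2$ and the same $W$. Average the two results and put $\tau=3/4$. In both cases we obtain $\tau<1$ and functions satisfying (\ref{null}), (\ref{cost}) and
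\begin{equation}\label{ponzi}
T\psi\geq W-\tau\sum_{l=1}^kW^{g_l}+V,
\end{equation}
where $V$ is bounded and has compact support in $\Omega$.

\medskip\noindent\emph{Step 4: summation.}
Let $u$ run over the words in $g_1,\dots,g_k$, including the empty word, and let $|u|$ be the length of $u$. There is $N_0$ such that, for all $\x$ and $j$, at most $N_0$ words of length $j$ have $V^u(\x)\neq0$. This is trivial for $k=1$. For $k=2$, the words of length $j$ are the maps $z\mapsto(z+i)/2^j$ with $0\leq i<2^j$, and $V^u(\x)\neq0$ confines $2^jx_1-i$ to a fixed bounded set.

Let $d(\x)=\max_ix_i-\min_ix_i$. Since $V$ has compact support in $\Omega$, we have $V\leq C_1d$ for some $C_1$, and hence $V^g\leq C_1d$ for all $g\in G$. In view of (\ref{cost}), the series
$$\mathcal V=\sum_u\tau^{|u|}V^u,\qquad\Psi=\sum_u\tau^{|u|}\psi^u,\qquad D=\sum_u\tau^{|u|}(\psi^u)'$$
converge absolutely for each $\x$, the last one in $L^2(\R)$. The first two are dominated by a multiple of $d(\x)$, which is integrable when $F$ has finite mean. Thus $\E\Psi(\X,Z)=0$. By the Cauchy--Schwarz inequality,
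$$\|D\|^2\leq\frac{N_0}{1-\tau}\sum_u\tau^{|u|}\|(\psi^u)'\|^2\leq C_2\mathcal V,\qquad C_2=\frac{CN_0}{1-\tau}.$$

Now apply $u$ to (\ref{ponzi}), multiply by $\tau^{|u|}$ and sum over $|u|<j$. The terms in $W$ telescope, leaving $W-\tau^j\sum_{|u|=j}W^u$, which tends to $W$ as $j\to\infty$. By (\ref{parts}),
$$\langle D(\x,\cdot),T_\x-F\rangle\leq-W(\x)-\mathcal V(\x)+\int\Psi(\x,z)\,dF(z).$$
With $\varepsilon=1/C_2$, we conclude that for every $F$ with finite mean
\begin{equation}\label{gain}
\MISE(T+\varepsilon D;F)\leq\MISE(T;F)-2\varepsilon\,\E W(\X).
\end{equation}

\medskip\noindent\emph{Step 5: strictness.}
By equivariance, (\ref{gain}) also holds for $D_g(\x,z)=D(g^{-1}\x,g^{-1}z)$, with $W^g$ in place of $W$. Moreover, $\|D_g\|^2$ is bounded by a multiple of $d(\x)$, uniformly in $g$. Let $(e_j)_{j\geq1}$ be dense in $G$. By convexity, the estimator $T+\varepsilon\sum_j2^{-j}D_{e_j}$ has risk at most
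$$\MISE(T;F)-2\varepsilon\sum_j2^{-j}\,\E W^{e_j}(\X).$$
The function $W$ is positive on a product of bounded open intervals. If $F$ has density $f$, choose $g$ that contracts these intervals towards a Lebesgue density point of $\{f>0\}$. For a strong enough contraction all their images have positive probability, so $\E W^g(\X)>0$. This expectation is continuous in $g$, and is therefore positive at some $e_j$.
\fin

For Theorem \ref{density} we use the following known fact. If $\xi_1,\xi_2,\dots$ are independent and identically distributed in $G$, with a law that is not carried by a proper closed subgroup, then the products $\xi_1\cdots\xi_j$ almost surely visit each compact set only finitely often. This is the transience of random walks on non-unimodular groups (Guivarc'h, Keane and Roynette, 1977). The small set and splitting arguments in the next proof are standard in the theory of Markov chains (see Nummelin, 1984).

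\begin{lemma}\label{super}
Let $P$ be a Markov kernel on $\Omega$ that commutes with $G$ and maps absolutely continuous laws to absolutely continuous laws. Suppose that $P^n(\x,d\y)\geq p(\x,\y)\,d\y$, where $p\geq0$ is measurable and $\int p(\x,\y)\,d\y>0$ for almost every $\x$. Then there is a measurable $u:\Omega\to[1,2]$ such that $Pu\leq u$ everywhere, and such that $Pu(\X)<u(\X)$ with positive probability whenever $\X$ is a sample from a density.
\end{lemma}

\pf{Lemma \ref{super}}
We first show that some bounded $u$ has $Pu\leq u$ everywhere, with strict inequality on a set of positive measure. Suppose not, and let $Q=P^{2n}$. If $v$ is bounded and $Qv\leq v$, then $u=\sum_{j=0}^{2n-1}P^jv$ satisfies $u-Pu=v-Qv$. So $Qv=v$ almost everywhere.

Apply this to the probability $v(\x)$ that the $Q$-chain started at $\x$ is in a given Borel set $A$ at some time $t\geq0$. It shows that the chain returns to $A$ with probability one from almost every point of $A$. A chain with an absolutely continuous initial law avoids any given null set. Hence, if that law is carried by $A$, the chain visits $A$ infinitely often.

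Next we choose $A$. For some $c>0$, with $H=\{p\geq c\}$, the triples $(\x,\y,\z)$ with $(\x,\y)\in H$ and $(\y,\z)\in H$ have positive measure. Take one for which both pairs are density points of $H$. There are then small cubes $C_1,C_2,C_3$ in $\Omega$ such that $H$ fills more than three quarters of $C_1\times C_2$ and of $C_2\times C_3$. So there are compact sets $A\subset C_1$ and $B\subset C_3$, of positive measure, at each point of which the corresponding section of $H$ fills more than three quarters of $C_2$. On $A\times B$ we get
$$\int p(\x,\y)p(\y,\z)\,d\y\geq c^2\,\mathrm{vol}(C_2)/2.$$
Thus $Q(\x,\cdot)\geq\varepsilon\nu$ for $\x\in A$, where $\nu$ is uniform on $B$ and $0<\varepsilon<1$. The chain started uniformly on $A$ has a law at least $\varepsilon\nu$ after one step. It follows that the chain started from $\nu$ also visits $A$ infinitely often, almost surely.

Each $\x\in\Omega$ can be written uniquely as $g\s$ with $s_1=0$ and $|s_2|=1$. For $\x=g\s\in GA$, let $\alpha(\s)$ be the lexicographically smallest element of the compact set $\{\tilde g:\tilde g\s\in A\}$, and put $\zeta(\x)=g\,\alpha(\s)^{-1}$. This Borel map satisfies $\zeta(\tilde g\x)=\tilde g\zeta(\x)$ and $\zeta(\x)^{-1}\x\in A$, and $\zeta(A)$ is relatively compact. By Fubini's theorem, $\zeta$ maps absolutely continuous laws on $GA$ to absolutely continuous laws on $G$.

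By equivariance, $Q(\x,\cdot)\geq\varepsilon\,\zeta(\x)\nu$ on $GA$, where $g\nu$ denotes the image of $\nu$ under $g$. We may therefore run the chain from $\nu$ as follows. At each visit to a point $\x\in GA$, toss a coin with success probability $\varepsilon$. On success draw the next state from $\zeta(\x)\nu$, and on failure from the residual law. Almost surely, infinitely many successes occur at points of $A$.

Let $\zeta_1,\zeta_2,\dots$ be the values of $\zeta$ at all the successes. After the $j$th success, the process transformed by $\zeta_j^{-1}$ is a copy of the whole process, independent of the past. So $(\zeta_j)$ is a random walk on $G$. Its step law is absolutely continuous, and thus not carried by a proper closed subgroup. Yet it visits $\zeta(A)$ infinitely often, which contradicts transience.

We have found $u$, which we rescale to take values in $[1,2]$, and a bounded set $S$ of positive measure on which $Pu<u$. Replace $u$ by $\sum_{j\geq1}2^{-j}u\circ e_j$, with $(e_j)$ dense in $G$. It remains to see that, for each density $f$, some event $\{e_j\X\in S\}$ has positive probability. Let $\Lambda=\{f>0\}$. The volume of $S\cap(g\Lambda)^n$ is continuous in $g$. It is positive when $g$ sends a density point of $\Lambda$ to $0$ and $\sigma_g$ is large. So it is positive at some $e_j$.
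\fin

\pf{Theorem \ref{density}.a)}
Let $P$ move $\x$ to $(x_2,\dots,x_n,z)$, with $z$ drawn from $q(\cdot|\x)$. The kernel $P^n$ has a density, and Lemma \ref{super} applies. With $u$ as in the lemma, define the Doob transform
$$q^*(z|\x)=q(z|\x)\,\frac{u(x_2,\dots,x_n,z)}{Pu(\x)}.$$
This is a probability density, and $\log(q^*/q)$ is bounded where $q>0$. Since $(X_2,\dots,X_n,Z)$ has the same law as $\X$, at every $f$ with finite risk we have
$$\mathrm{KL}(q;f)-\mathrm{KL}(q^*;f)=\E\log u(\X)-\E\log Pu(\X)>0.$$
\fin

\pf{Theorem \ref{density}.b)}
Put
$$\omega_i(\x,z)=\min\{q(z|\x),\,q(x_i|\x^{i,z})\}.$$
This is unchanged when $x_i$ and $z$ are exchanged. We claim that $\int\omega_i(\x,z)\,dz>0$ for almost every $\x$. Fix the coordinates other than $x_i$. Let $A_j$ be the set of $x_i$ for which $q(\cdot|\x)>0$ almost everywhere within distance $1/j$ of $x_i$. By Fubini's theorem, $\omega_i>0$ at almost every pair $(x_i,z)\in A_j^2$ with $|x_i-z|<1/j$. For almost every choice of the other coordinates, almost every $x_i$ is a density point of some $A_j$ that contains it. This proves the claim.

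Let $M(\x)=\sum_i\int\omega_i(\x,z)q(z|\x)\,dz$, which is finite. Define
$$Pv(\x)=\frac1{M(\x)}\sum_i\int v(\x^{i,z})\,\omega_i(\x,z)\,q(z|\x)\,dz,$$
with $Pv(\x)=v(\x)$ if $M(\x)=0$. This kernel commutes with $G$ and preserves absolute continuity. The part of $P^n$ that changes the coordinates $1,\dots,n$ in this order has a density, and by the claim it has positive mass for almost every $\x$. Let $u$ be given by Lemma \ref{super}, and set
$$\phi_i(\x,z)=\log\frac{u(\x)}{u(\x^{i,z})},\qquad\psi=\sum_i\omega_i\phi_i,\qquad\Delta=M\Big(1-\frac{Pu}{u}\Big)\geq0.$$
For $|\phi|\leq\log2$ we have $\phi\geq1-e^{-\phi}+\phi^2/4$. Since $\omega_i\leq q$, it follows that
$$\int\psi q\,dz\geq\Delta+\frac14\sum_i\int\omega_i^2\phi_i^2\,dz\geq\Delta+\frac{\|\psi\|^2}{4n}.$$
Therefore $\hat q=q-\psi/(4n)$ satisfies
\begin{equation}\label{l2}
\|\hat q-f\|^2\leq\|q-f\|^2-\frac{\Delta}{2n}-\frac{\|\psi\|^2}{16n^2}+\frac1{2n}\int\psi f\,dz.
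\end{equation}

If $\|\psi\|=0$, take $q^*=q$. Otherwise, project $\hat q$ on the closed convex set of nonnegative functions in $L^2(\R)$ with integral at most $1$. Then spread any missing mass uniformly over $[0,\lambda]$, where $\lambda=48n^2/\|\psi\|^2$, and call the result $q^*$. The projection does not increase the loss. The added mass increases it by at most $3/\lambda=\|\psi\|^2/(16n^2)$.

Suppose now that $f$ is square integrable and $\mathrm{L}_2(q;f)<\infty$. Then $\E\,q(Z|\X)\leq\|f\|\,\E\|q(\cdot|\X)\|<\infty$, so each $\omega_i\phi_i$ is integrable at $(\X,Z)$. It changes sign when $X_i$ and $Z$ are exchanged. Hence the last term of (\ref{l2}) has mean zero, and
$$\mathrm{L}_2(q^*;f)\leq\mathrm{L}_2(q;f)-\frac{\E\Delta(\X)}{2n}.$$
Finally, $\Delta>0$ wherever $Pu<u$, so $\E\Delta(\X)>0$ by Lemma \ref{super}.
\fin

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
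\small
\item Block, J. and Weinberger, S. (1992). Aperiodic tilings, positive scalar curvature, and amenability of spaces. \emph{J. Amer. Math. Soc.} 5, 907--918.
\item Boisbunon, A. and Maruyama, Y. (2014). Inadmissibility of the best equivariant predictive density in the unknown variance case. \emph{Biometrika} 101, 733--740.
\item Brown, L.D. (1968). Inadmissibility of the usual estimators of scale parameters in problems with unknown location and scale parameters. \emph{Ann. Math. Statist.} 39, 29--48.
\item Brown, L.D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Ann. Math. Statist.} 42, 855--903.
\item Brown, L.D. (1988). Admissibility in discrete and continuous invariant nonparametric estimation problems and in their multinomial analogs. \emph{Ann. Statist.} 16, 1567--1593.
\item Brown, L.D., George, E.I. and Xu, X. (2008). Admissible predictive density estimation. \emph{Ann. Statist.} 36, 1156--1170.
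\item Cline, D.B.H. (1988). Admissible kernel estimators of a multivariate density. \emph{Ann. Statist.} 16, 1421--1427.
\item Cohen, M.P. and Kuo, L. (1985). The admissibility of the empirical distribution function. \emph{Ann. Statist.} 13, 262--271.
\item Eaton, M.L. (1992). A statistical diptych: admissible inferences---recurrence of symmetric Markov chains. \emph{Ann. Statist.} 20, 1147--1179.
\item Eaton, M.L. and Sudderth, W.D. (1999). Consistency and strong inconsistency of group-invariant predictive inferences. \emph{Bernoulli} 5, 833--854.
\item Guivarc'h, Y., Keane, M. and Roynette, B. (1977). \emph{Marches Al\'eatoires sur les Groupes de Lie}. Lecture Notes in Mathematics 624, Springer.
\item Kelly, F.P. (1979). \emph{Reversibility and Stochastic Networks}. Wiley.
\item Komaki, F. (2007). Bayesian prediction based on a class of shrinkage priors for location-scale models. \emph{Ann. Inst. Statist. Math.} 59, 135--146.
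\item Nadaraya, E.A. (1964). Some new estimates for distribution functions. \emph{Theory Probab. Appl.} 9, 497--500.
\item Nummelin, E. (1984). \emph{General Irreducible Markov Chains and Non-Negative Operators}. Cambridge University Press.
\item Oryshchenko, V. (2016). Exact mean integrated squared error and bandwidth selection for kernel distribution function estimators. arXiv:1606.06993.
\item Read, R.R. (1972). The asymptotic inadmissibility of the sample distribution function. \emph{Ann. Math. Statist.} 43, 89--95.
\item Stein, C. (1964). Inadmissibility of the usual estimator for the variance of a normal distribution with unknown mean. \emph{Ann. Inst. Statist. Math.} 16, 155--160.
\item Tenreiro, C. (2013). Boundary kernels for distribution function estimation. \emph{REVSTAT} 11, 169--190.
\item Tenreiro, C. (2015). A note on boundary kernels for distribution function estimation. arXiv:1501.04206.
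\item West, M. (1991). Kernel density estimation and marginalization consistency. \emph{Biometrika} 78, 421--425.
\item Yu, Q. (1989). Inadmissibility of the empirical distribution function in continuous invariant problems. \emph{Ann. Statist.} 17, 1347--1359.
\end{list}

\end{document}
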